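\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\1{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Middlemen and Arrow--Debreu: A Sharp Connectivity Threshold\\ for Core Convergence in Convex Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how connected a network of bilateral exchange must be for negotiation to lead back to competitive prices. We consider the effective trade model with $L\ge2$ goods, bounded endowments, continuous, strictly monotone and convex preferences, and free resale. Any connected group of consumers may withdraw and renegotiate its prices and quantities. The allocations that survive form the core of the network. Over all such economies with $n$ consumers on a $k$-vertex-connected network, with $k$ and $L$ fixed, the largest total competitive gap of a core allocation, in the sense of Anderson, is of order $n$ if $k\le L+1$, and of order $(\log n/\log\log n)^{1/(k-L)}$ if $k\ge L+2$. Edgeworth's limit theorem therefore holds uniformly if and only if $k\ge L+2$. When the consumers are drawn from a fixed finite set of types satisfying a boundary condition, the threshold is $3$ for every $L$, and it is $2$ if these types are also smooth.
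\end{abstract}

\noindent\textbf{Keywords}: General equilibrium -- Effective trade -- Core convergence -- Middlemen -- Networks -- Vertex connectivity.

\medskip
\noindent\textbf{JEL Classification}: C71 -- D41 -- D51 -- D85 -- L14

\section{Introduction}

The classical justification of price taking in the Arrow--Debreu model \cite{AD} goes back to Edgeworth \cite{Edgeworth}: when traders are numerous and free to recontract, only competitive allocations survive. Debreu and Scarf \cite{DS} proved this for replica economies, and Aumann \cite{Aumann} for a continuum of traders. Anderson \cite{Anderson} gave it a uniform and quantitative form. With bounded endowments, the total deviation of a core allocation from competitive behavior is bounded independently of the number of traders and of their preferences.

These theorems let any group of traders deal directly with one another. The effective trade model of Riane \cite{Riane} drops this assumption. Sellers post their own prices, a transaction needs the consent of both parties, and goods move along the links of a network, possibly through several hands. Riane shows that the welfare theorems fail for the Nash equilibria of this model, and points to a \emph{middleman imperfection} caused by missing links. His comparison between networks holds at fixed strategies of the other agents, and does not measure the effect of the network on outcomes. A basic question remains. If traders can coordinate along their links, which networks bring bilateral exchange back to Arrow--Debreu, and how far from it can the others stay?

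Cooperation restricted by a graph was formalized by Myerson \cite{Myerson}, and Kalai, Postlewaite and Roberts \cite{KPR} studied the core of markets with middlemen. The closest limit theorem is due to Kirman, Oddou and Weber \cite{KOW}: when links are drawn at random with a probability that does not vanish too fast, non-Walrasian allocations are blocked with probability tending to one. Barman and Echenique \cite{BE} restrict the size of coalitions, and Kets, Iyengar, Sethi and Bowles \cite{Kets} study the inequality that can be sustained when coalitions are cliques or have small diameter. Kakade, Kearns and Ortiz \cite{KKO}, and Andrade et al.\ \cite{Andrade}, who allow resale, construct network equilibria in which agents take local prices as given. In models of intermediation, such as those of Goyal and Vega-Redondo \cite{GV} and of Blume et al.\ \cite{Blume}, rents are tied to essential positions in the network.

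Our results differ from these in two ways. They hold for every network of a given connectivity, however sparse, and for every placement of the consumers on it. They also show that, with several goods, the absence of essential traders is far from sufficient for competition. In an economy with $L$ goods, $L-1$ middlemen may appropriate a fixed share of the resources although no group of $L$ traders can disconnect the market. We know of no earlier connectivity threshold or sharp rate for core convergence on arbitrary networks.

To state the main result, consider $n$ consumers with continuous, strictly monotone and convex preferences, each owning at most one unit of each of $L\ge2$ goods. Resale is free. An allocation is \emph{stable} if no connected coalition can improve on it with its own resources. Let $\mathcal R(n,k,L)$ be the supremum of Anderson's total competitive gap over the stable allocations of all such economies on $k$-connected networks. We prove that, for fixed $k$ and $L$, as $n\to\infty$,
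\begin{equation}\label{main}
\mathcal R(n,k,L)=
\begin{cases}
\Theta(n) & \text{if } k\le L+1,\\[1mm]
\Theta\!\left(\Big(\dfrac{\log n}{\log\log n}\Big)^{1/(k-L)}\right) & \text{if } k\ge L+2.
\end{cases}
\end{equation}
The threshold has a simple explanation. Middlemen can corner $L-1$ goods, and a blocking coalition may have to exclude all of them. The remaining network must then be $3$-connected for the coalition to be able to choose its composition. If preferences and endowments come from a fixed finite set of types satisfying a boundary condition, cornering is ruled out and the threshold falls to $3$. It falls to $2$ if these types are smooth.

The argument has three parts:
\begin{enumerate}
\item Section \ref{sec:model} introduces renegotiation in the effective trade model and defines the competitive gap.
\item Sections \ref{sec:topology} and \ref{sec:convergence} prove a deletion theorem for $3$-connected graphs and derive the upper bound in \eqref{main}.
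\item Section \ref{sec:middleman} constructs economies that attain both orders in \eqref{main}, and Section \ref{sec:types} treats finitely many types.
\end{enumerate}

\section{A coalitional view of the Exchange Problem}\label{sec:model}

The consumers $N=\{1,\dots,n\}$ are the vertices of a connected simple graph $G$. A set of consumers is \emph{connected} if it is non-empty and induces a connected subgraph. A graph is \emph{$k$-connected} if it has more than $k$ vertices and remains connected after the deletion of fewer than $k$ vertices. By Menger's theorem, any two consumers are then joined by $k$ routes with no intermediary in common.

There are $L\ge2$ goods, indexed by $g$. We write $e_g$ for the unit vectors, $\1$ for their sum, $P$ for the unit simplex of $\R^L$, and $\ll$ for strict inequality in every coordinate. We set $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. For any family $(a^i)$ of numbers or vectors, $a(S)=\sum_{i\in S}a^i$. Logarithms are natural, and
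\[
\lambda_n=\frac{\log n}{\log\log n}\qquad(n\ge16).
\]

Consumer $i$ has an endowment $w^i$ and a utility function $u^i:\R^L_+\to\R$. Throughout the paper we assume:
\begin{enumerate}
\item[\emph{a}] \textbf{Continuity:} $u^i$ is continuous.
\item[\emph{b}] \textbf{Strict monotonicity:} $u^i$ is strictly increasing in each good.
\item[\emph{c}] \textbf{Convexity:} $u^i$ is quasi-concave.
\item[\emph{d}] \textbf{Small consumers:} $w^i\in[0,1]^L$.
\end{enumerate}

Exchange follows the rules of \cite{Riane}. Each consumer posts one price vector $p^i\in P$, and $q_{ij}\in\R^L_+$ is the bundle that $i$ agrees to sell and $j$ agrees to buy. Capacities are zero between consumers who are not linked. On a link they are at least $3n$ for each good and each direction, which is what we mean by free resale. A coalition $S$ can \textbf{realize} the holdings $(y^i)_{i\in S}$ if there are prices and trades among its members, within these capacities, such that
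\begin{equation}\label{budget}
\sum_{j\in S}p^j\cdot q_{ji}\le\sum_{j\in S}p^i\cdot q_{ij},
\qquad
y^i=w^i+\sum_{j\in S}(q_{ji}-q_{ij})\ge0
\qquad(i\in S).
\end{equation}

\begin{definition}{\textbf{Stable allocation}\\}
An allocation $x=(x^i)_{i\in N}$ is \textbf{stable} if $N$ can realize it, and no non-empty coalition can realize holdings that all its members strictly prefer to $x$.
\end{definition}

We say that $S$ \emph{blocks} $x$ if there are bundles $y^i\ge0$ with $y(S)=w(S)$ and $u^i(y^i)>u^i(x^i)$ for all $i\in S$.

\begin{proposition}{\textbf{Stable allocations form the core of the network}\label{core}\\}
An allocation $x\ge0$ is stable if and only if $x(N)=w(N)$ and no connected coalition blocks it.
\end{proposition}

\begin{proof}
In \eqref{budget}, each connected component of $S$ redistributes its own endowment. It is therefore enough to show that a connected $S$ can realize every $y\ge0$ with $y(S)=w(S)$.

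Take a spanning tree of $S$. For an edge $ij$ of the tree, let $v$ be the sum of the vectors $y^h-w^h$ over the consumers $h$ on the side of $j$. Put $q_{ij}=v^+$ and $q_{ji}=v^-$, coordinate by coordinate. These trades are at most $n$ in each good, and they yield the holdings $y$.

Color the tree properly with two colors. Let one color post $\frac12e_1+\frac1{2L}\1$ and the other $\frac12e_2+\frac1{2L}\1$. On an edge $ij$ where $i$ has the first color, the imbalance $p^i\cdot q_{ij}-p^j\cdot q_{ji}$ lies in $[-n,n]$. Adding $te_1$ to both trades raises it by $t/2$, and adding $te_2$ to both lowers it by $t/2$. Neither operation changes the holdings. Every edge can thus be balanced with $t\le2n$.
\end{proof}

\begin{remark}{\textbf{Existence and welfare}\label{welfare}\\}
Walrasian allocations belong to the ordinary core, so they are stable on every connected network. They exist, for instance, when all endowments are strictly positive \cite{AD}. Stable allocations are individually rational, since singletons are connected. They are Pareto optimal, since $N$ is connected and, under \emph{a} and \emph{b}, a gain for one consumer can be shared with all. Stability is not a refinement of the transaction equilibrium of \cite{Riane}. There, a seller may change its price while the orders of its buyers stay fixed. Here, new terms require the consent of those who trade on them.
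\end{remark}

Fix an allocation $x$ with $x(N)=w(N)$, and define
\[
z^i=x^i-w^i,\qquad
Z^i=\{y-w^i\mid y\in\R^L_+,\ u^i(y)\ge u^i(x^i)\},\qquad
\varphi^i(p)=\inf_{\zeta\in Z^i}p\cdot\zeta .
\]
Then $z(N)=0$. The set $Z^i$ is convex, contains $z^i$, and is bounded below by $-\1$. Hence $-1\le\varphi^i(p)\le p\cdot z^i$ for $p\in P$. Sharing a surplus equally and using \emph{b} gives the following criterion:
\begin{equation}\label{block}
\text{if }\zeta^i\in Z^i\text{ for all }i\in S\text{ and }\zeta(S)\ll0,\text{ then }S\text{ blocks }x.
\end{equation}

\begin{definition}{\textbf{Competitive gap}\\}
The \textbf{competitive gap} of $x$ is
\[
R(x)=\min_{p\in P}\ \sum_{i\in N}\varphi^i(p)^-\ \in[0,n].
\]
\end{definition}

The minimum is attained because each $\varphi^i$ is upper semicontinuous. The term $\varphi^i(p)^-$ is the amount that consumer $i$ could pay for access to a market at prices $p$ and still be as well off as in $x$. At a minimizing $p$, the relations $z(N)=0$ and $\varphi^i(p)\le p\cdot z^i$ give
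\begin{equation}\label{anderson}
\sum_{i\in N}|p\cdot z^i|\le2R(x),\qquad \sum_{i\in N}|\varphi^i(p)|\le2R(x).
\end{equation}
These two sums measure the violation of the budget constraints and of expenditure minimization. They are the quantities bounded by Anderson \cite{Anderson}, and the second is at least $R(x)$ at every price. On the complete graph, his theorem bounds the gap of a stable allocation by a constant depending only on $L$.

\section{Market topology}\label{sec:topology}

A blocking coalition needs some freedom to choose its members. On a network, excluding one consumer may cut off others, whose resources are then lost. In this section we divide a $3$-connected graph into a connected set $S$, a set $\Lambda$ of neighbors of $S$, and a discarded set $D$. Any part of $\Lambda$ can be added to $S$ without breaking connectedness. We need $\Lambda$ to be much heavier than $D$, for several weights at once.

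Bradshaw, Masa\v{r}\'ik, Novotn\'a and Stacho \cite{BMNS} study the related problem in which there is one prescribed set of vertices and nothing may be discarded. The difference between $2$-connected and $3$-connected graphs, and the exponent $1/(r-1)$, already appear in their work. Their examples show that the loss can be polynomial in $n$ when $D$ must be empty. See also \cite{CGK} for highly connected graphs.

\begin{theorem}{\textbf{Dispensable consumers}\label{thin}\\}
Let $F$ be an $r$-connected graph, with $r\ge3$, on a set $V$ of at most $n$ vertices. Let $\mu_1,\dots,\mu_J:V\to\R_+$ be weights, and put $c_J=(10^4J\,40^J)^{-1}$. Let $\delta\in(0,1)$, and suppose that
\[
\varepsilon:=\delta+\tau\delta^{r-1}\le c_J,\qquad\text{where }\ \tau=1+\frac{\log n}{\log(1/\delta)} .
\]
Then there is a partition $V=S\cup\Lambda\cup D$ in which $S$ is connected, every vertex of $\Lambda$ has a neighbor in $S$, and, for every $j$,
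\begin{equation}\label{thineq}
\mu_j(\Lambda)\ge c_J\,\delta\,\mu_j(V)-32J\max_V\mu_j,
\qquad
\mu_j(D)\le4J\delta\varepsilon\,\mu_j(V).
\end{equation}
\end{theorem}

\begin{proof}
For $A\subseteq V$, let $F_A$ be the graph on $A$ in which two vertices are adjacent when they are joined by a path of $F$ with no interior vertex in $A$. For $T\subseteq A$, two vertices of $A\setminus T$ are connected in $F_A-T$ if and only if they are connected in $F-T$. In particular, if $|A|\ge4$, then $F_A$ is $3$-connected and all its degrees are at least $3$.

Put $a=\lceil10^4J/\delta\rceil$, so that $10^4J\le\delta a\le10^4J+1$. If $|V|<40a$, the choice $S=V$ satisfies \eqref{thineq}. Otherwise let $m_t=40^ta$, and let $t^*\ge1$ be the largest $t$ with $m_t\le|V|$.

\medskip
\emph{Step 1: nested sets.} Let $I_j$ be the set of stages $t\in\{1,\dots,t^*\}$ congruent to $j$ modulo $J$. Let $\mu_j^{[m]}$ be the $m$-th largest value of $\mu_j$, counted with multiplicity. Choose any set $A_0$ of $a$ vertices, and a root $o\in A_0$. For $t=1,\dots,t^*$, with $t\in I_j$, obtain $A_t$ from $A_{t-1}$ by adding the $m_t-m_{t-1}$ remaining vertices of largest weight $\mu_j$. Each added vertex has weight at least $\mu_j^{[m_t]}$. For $t>t^*$, put $A_t=V$. Grouping the ranks into the intervals $(m_t,m_{t+J}]$, $t\in I_j$, gives
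\begin{equation}\label{condense}
\mu_j(V)\le40^J\Big(a\max_V\mu_j+\rho_j\Big),\qquad\text{where }\ \rho_j=\sum_{t\in I_j}m_t\,\mu_j^{[m_t]} .
\end{equation}

A \emph{$t$-piece} is a component of $F-A_t$. Its neighbors lie in $A_t$. Let $s=\lfloor\log(1/\delta)/\log40\rfloor$, and call a $t$-piece \emph{protected} if it meets $A_{t+s}$. The number of protected $t$-pieces is at most $|A_{t+s}|\le40^sm_t\le m_t/\delta$. All these objects are deterministic.

\medskip
\emph{Step 2: random deletion.} Mark each vertex other than $o$ independently with probability $\delta$. Call a piece \emph{threatened} if all its neighbors are marked. A given piece is threatened with probability at most $\delta^r$. Indeed, either $o$ is one of its neighbors, or its neighbors separate it from $o$ and there are at least $r$ of them.

We construct sets $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_{t^*}$ of marked vertices, with $T_t\subseteq A_t$. We denote by $S_t$ the component of $o$ in $F-T_t$. At stage $t$:
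\begin{enumerate}
\item Let $\Gamma_t$ be the component of $o$ in $F_{A_t}-T_{t-1}$. Its vertex set is $S_{t-1}\cap A_t$.
\item Choose a spanning tree of $\Gamma_t$ with as many leaves as possible. Let $Y_t$ be the set of its leaves outside $A_{t-1}$.
\item For each protected and threatened $t$-piece that has a neighbor in $Y_t$, \emph{spare} one such neighbor.
\item Let $U_t$ be the set of marked vertices of $Y_t$ that were not spared, and put $T_t=T_{t-1}\cup U_t$.
\end{enumerate}
Choices are made by fixed rules. Thus $T_t$ depends only on the marks in $A_t$, and $Y_t$ only on the marks in $A_{t-1}$. Deleting leaves other than the root does not disconnect a tree, so
\begin{equation}\label{alive}
S_t\cap A_t=(S_{t-1}\cap A_t)\setminus U_t .
\end{equation}
Finally, put $T=T_{t^*}$ and $S=S_{t^*}$. Let $\Lambda$ be the set of vertices of $T$ with a neighbor in $S$, and let $D=V\setminus(S\cup\Lambda)$.

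\medskip
\emph{Step 3: few vertices are discarded.} Suppose that $v\in S_{t-1}\setminus(S_t\cup U_t)$. By \eqref{alive}, $v\notin A_t$, so $v$ lies in a $t$-piece $C\subseteq S_{t-1}$. Each neighbor of $C$ belongs to $T_{t-1}$ or to $S_{t-1}\cap A_t$, and none belongs to $S_t$. By \eqref{alive}, they all belong to $T_t$, so $C$ is threatened. Since $C$ is joined to $o$ in $F-T_{t-1}$, one of its neighbors belongs to $U_t\subseteq Y_t$. If $C$ were protected, one of its neighbors would have been spared and would not belong to $T_t$. Hence $C$ is unprotected.

Let $E_v$ be the event that $v$ lies in an unprotected and threatened $t$-piece for some $1\le t\le t^*$. We have shown that, for every $t$,
\begin{equation}\label{lost}
v\notin S_t\cup T_t\quad\Longrightarrow\quad E_v\text{ holds}.
\end{equation}
An unprotected $t$-piece is also a $t'$-piece for $t\le t'\le t+s$. The unprotected pieces containing $v$ therefore form at most $\lceil t^*/(s+1)\rceil\le\tau$ distinct sets, and $\Pr(E_v)\le\tau\delta^r$.

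Fix a neighbor $v'$ of $v$ in $F$. If $v\in D$, then either $v\notin T$, or $v\in T$ and $v'\notin S$. By \eqref{lost}, either $E_v$ holds, or $E_{v'}$ holds, or both $v$ and $v'$ are marked. Thus
\begin{equation}\label{probD}
\Pr(v\in D)\le2\tau\delta^r+\delta^2\le2\delta\varepsilon .
\end{equation}

\medskip
\emph{Step 4: most stages delete many vertices.} Call stage $t$ \emph{good} if $|U_t|\ge\delta m_t/160$. For each $v\in A_t$, fix three of its neighbors in $F_{A_t}$. If $v$ and these neighbors are unmarked and $E_v$ fails, then $v$ is a vertex of degree at least $3$ in $\Gamma_t$. This condition fails with probability at most $4\delta+\tau\delta^r\le4\varepsilon$. By Markov's inequality, except with probability $8\varepsilon$, the graph $\Gamma_t$ has at least $m_t/2$ vertices of degree at least $3$. In that case, Proposition \ref{leaves} in the appendix gives
\[
|Y_t|\ge\frac{m_t}{20}-m_{t-1}=\frac{m_t}{40}.
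\]
Given the marks in $A_{t-1}$, the number of marked vertices of $Y_t$ is then binomial with mean at least $\delta m_t/40$. By Chebyshev's inequality, it is less than $\delta m_t/80$ with probability at most $160/(\delta a)$.

The expected number of spared vertices is at most $(m_t/\delta)\delta^r\le\delta^2m_t$. This number exceeds $\delta m_t/160$ with probability at most $160\delta$. Altogether,
\[
\Pr(\text{stage }t\text{ is not good})\le8\varepsilon+\frac{160}{\delta a}+160\delta\le\frac{328}{10^4J}\le\frac1{30J}.
\]

\medskip
\emph{Step 5: conclusion.} Fix $j$. By Markov's inequality, the good stages carry at least half of the sum $\rho_j$, except with probability $1/(15J)$. By \eqref{probD}, the second inequality of \eqref{thineq} holds except with probability $1/(2J)$. Since $\frac1{15}+\frac12<1$, some outcome has both properties for every $j$. For this outcome, \eqref{condense} gives
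\[
\mu_j(T)\ge\frac{\delta\rho_j}{320}\ge\frac{\delta\,\mu_j(V)}{320\cdot40^J}-32J\max_V\mu_j .
\]
Moreover, $\mu_j(D)\le4Jc_J\delta\,\mu_j(V)=\delta\,\mu_j(V)/(2500\cdot40^J)$. Since $\mu_j(\Lambda)\ge\mu_j(T)-\mu_j(D)$, the first inequality of \eqref{thineq} follows.
\end{proof}

\section{Convergence}\label{sec:convergence}

We first extract a price from the coalitions that lie between $S$ and $S\cup\Lambda$. The argument is Anderson's \cite{Anderson}, with part of the membership held fixed. The idea of blocking with almost the whole economy goes back to Vind \cite{Vind}.

We use the following form of the separation theorem. If a non-empty convex set $W\subseteq\R^L$ contains no point $v\ll-c\1$, then some $p\in P$ satisfies $p\cdot v\ge-c$ for all $v\in W$. We also write
\[
\widehat Z^i=\{t\zeta\mid 0\le t\le1,\ \zeta\in Z^i\}.
\]
This set is convex, and the infimum of $p\cdot v$ over it is $-\varphi^i(p)^-$.

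\begin{proposition}{\textbf{Supporting price}\label{price}\\}
Let $x$ be stable, let $S$ be connected, and let $\Lambda\subseteq N\setminus S$ consist of neighbors of $S$. Then there is $p\in P$ such that
\[
-\sum_{i\in S}\varphi^i(p)+\sum_{i\in\Lambda}\varphi^i(p)^-\le L .
\]
\end{proposition}

\begin{proof}
By separation, it suffices to show that $\sum_{S}Z^i+\sum_\Lambda\widehat Z^i$ contains no point $v\ll-L\1$. Suppose that $\zeta(S)+\sum_\Lambda t_i\zeta^i\ll-L\1$, with $\zeta^i\in Z^i$ and $t\in[0,1]^\Lambda$. We may replace $t$ by an extreme point of the polytope
\[
\Big\{t'\in[0,1]^\Lambda\ \Big|\ \sum_\Lambda t'_i\zeta^i=\sum_\Lambda t_i\zeta^i\Big\},
\]
so that at most $L$ coordinates of $t$ are fractional. Since $t_i\zeta^i\ge-\1$, setting these coordinates to zero raises the sum by at most $L\1$. The connected coalition $S'=S\cup\{i\in\Lambda\mid t_i=1\}$ then has $\zeta(S')\ll0$, and blocks $x$ by \eqref{block}.
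\end{proof}

This price depends on the partition, so the partition has to be suitable for all prices at once. We reduce this requirement to finitely many weights by means of an Auerbach basis, a standard device in $\ell_1$ sampling \cite{Dasgupta}. In the next statement, $H$ is a set of middlemen who are excluded from the outset.

\begin{proposition}{\textbf{Exclusion of the middlemen}\label{reduction}\\}
There is a constant $C$, depending only on $L$, with the following property. Let $n\ge16$, let $x$ be stable, let $\kappa\ge L$, and let $H\subseteq N$ be such that $G-H$ is $r$-connected, with $r\ge3$, and
\begin{equation}\label{dominate}
|H|\le\kappa,\qquad z^i\le z(H)+\kappa\1\quad\text{for all }i\in N.
\end{equation}
Then $R(x)\le C\kappa\,\lambda_n^{1/(r-1)}$.
\end{proposition}

\begin{proof}
Write $R=R(x)$, and assume $R>0$.

\medskip
\emph{Step 1: two families of vectors.} There are $t_i\in[0,1]$ and $\zeta^i\in Z^i$ with $\sum_Nt_i\zeta^i\ll-\frac R2\1$. Otherwise, separation applied to $\sum_N\widehat Z^i$ would give a price with $\sum_N\varphi^i(p)^-\le R/2$. Put $b^i=t_i(z^i-\zeta^i)$ and, for $p\in P$,
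\[
\sigma^i(p)=p\cdot z^i-\varphi^i(p),\qquad A(p)=\sum_N(p\cdot z^i)^+,\qquad B(p)=\sum_N(p\cdot b^i)^+ .
\]
By the definition of $\varphi^i$,
\begin{equation}\label{sigma}
0\le(p\cdot b^i)^+\le\sigma^i(p)\le p\cdot z^i+1 .
\end{equation}
Since $z(N)=0$, we have $\sum_N(p\cdot z^i)^-=A(p)$, and hence $p\cdot b(N)\ge R/2-A(p)$. It follows that, for every $p\in P$,
\begin{equation}\label{AB}
R\le2A(p)+2B(p),\qquad\sum_N|p\cdot z^i|=2A(p),\qquad\sum_N|p\cdot b^i|\le2B(p)+A(p).
\end{equation}

\medskip
\emph{Step 2: the weights and the partition.} Apply Proposition \ref{auerbach} in the appendix to $(z^i)$ and to $(b^i)$. This gives vectors $\hat z^i$ and $\hat b^i$. Put $\nu(i)=\|\hat z^i\|_1$ and $\nu'(i)=\|\hat b^i\|_1$. Then $\nu(N)\le L$, $\nu'(N)\le L$, and, for every $p\in P$,
\begin{equation}\label{sens}
|p\cdot z^i|\le2A(p)\,\nu(i),\qquad|p\cdot b^i|\le\big(2B(p)+A(p)\big)\nu'(i).
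\end{equation}
Partition the unit sphere of $(\R^L,\|\cdot\|_1)$ into $J-1$ sets of diameter at most $1/(8L)$, where $J$ depends only on $L$. For $j<J$, let the class $N_j$ consist of the consumers with $\nu(i)>0$ whose direction $\hat z^i/\nu(i)$ lies in the $j$-th set. Let $\mu_j$ equal $\nu$ on $N_j$ and zero elsewhere, and let $\mu_J=\nu'$. Define
\[
C_1=\frac{528LJ^2}{c_J},\qquad\gamma=\frac1{32JLC_1},\qquad\delta=\gamma\,\lambda_n^{-1/(r-1)} .
\]
Since $\lambda_n\ge\sqrt{\log n}\ge1$, we have $\log n/\log(1/\delta)\le2(r-1)\lambda_n$. As $\gamma\le1/5$, the number $\varepsilon$ of Theorem \ref{thin} satisfies
\[
\varepsilon\le\gamma+(2r-1)\gamma^{r-1}\le2\gamma\le c_J .
\]
Apply that theorem to $G-H$, with the weights restricted to $V=N\setminus H$. We obtain a partition $V=S\cup\Lambda\cup D$ satisfying \eqref{thineq}. In particular,
\begin{equation}\label{smallD}
\max\{\nu(D),\nu'(D)\}\le8JL\gamma\delta=\frac{\delta}{4C_1}\le\frac14 .
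\end{equation}

\medskip
\emph{Step 3: the price.} Let $p$ be given by Proposition \ref{price} for these sets $S$ and $\Lambda$. We omit it from $A$, $B$ and $\sigma^i$. Put
\[
h=p\cdot z(H)+\kappa,\qquad X=h+\sum_S\sigma^i+\sum_\Lambda\max(\sigma^i,\,p\cdot z^i).
\]
By \eqref{dominate},
\begin{equation}\label{h}
h\ge\max_Np\cdot z^i\ge0,\qquad h\ge\sum_H(p\cdot z^i+1)\ge\sum_H(p\cdot z^i)^+ .
\end{equation}
We have $-\varphi^i(p)=\sigma^i-p\cdot z^i$ and $\varphi^i(p)^-=\max(\sigma^i,p\cdot z^i)-p\cdot z^i$. Since $z(N)=0$, Proposition \ref{price} reads $X-\kappa+p\cdot z(D)\le L$. By \eqref{sens} and \eqref{smallD},
\begin{equation}\label{Xup}
X\le2\kappa+\frac{\delta A}{2C_1}.
\end{equation}

\medskip
\emph{Step 4: the set $\Lambda$ carries its share of $A$.} We claim that
\begin{equation}\label{Xlow}
\delta A\le C_1X .
\end{equation}
Since $X\ge0$, we may assume $A>0$. By Proposition \ref{auerbach}, there is $c$ with $\|c\|_\infty\le1$ and $p\cdot z^i=2A\,c\cdot\hat z^i$ for all $i$. Thus $\sum_N(c\cdot\hat z^i)^+=1/2$. The consumers with $c\cdot\hat z^i\le\nu(i)/(4L)$ contribute at most $1/4$ to this sum. The others therefore have total $\nu$-weight at least $1/4$. Hence some class $N_j$ contains one of them and has $\nu(N_j)\ge1/(4J)$.

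On this class, $c\cdot\hat z^i/\nu(i)$ varies by at most $1/(8L)$, so it is at least $1/(8L)$. Consequently,
\[
(p\cdot z^i)^+\ge\frac A{4L}\,\mu_j(i)\qquad\text{for all }i\in N.
\]
By \eqref{h}, both $\frac A{4L}\max_N\mu_j$ and $\frac A{4L}\mu_j(H)$ are at most $h$. Using \eqref{thineq} and $\mu_j(V)=\nu(N_j)-\mu_j(H)$, we obtain
\[
X-h\ \ge\ \frac A{4L}\mu_j(\Lambda)\ \ge\ c_J\delta\Big(\frac A{16LJ}-h\Big)-32Jh\ \ge\ \frac{c_J\delta A}{16LJ}-33Jh .
\]
Since $0\le h\le X$, this gives $c_J\delta A/(16LJ)\le33JX$, which is \eqref{Xlow}.

\medskip
\emph{Step 5: conclusion.} By \eqref{Xup} and \eqref{Xlow}, $X\le4\kappa$ and $A\le4C_1\kappa/\delta$. To bound $B$, use \eqref{sigma} on $S\cup\Lambda$, \eqref{sigma} and \eqref{h} on $H$, and \eqref{sens} and \eqref{smallD} on $D$. This gives $B\le X+\frac14(2B+A)$, that is, $B\le2X+A/2$. By \eqref{AB},
\[
R\le3A+4X\le\frac{28C_1\kappa}{\delta}=\frac{28C_1}{\gamma}\,\kappa\,\lambda_n^{1/(r-1)} .\qedhere
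\]
\end{proof}

We can now prove the convergence theorem. It allows a number $f$ of poorly connected consumers.

\begin{theorem}{\textbf{Core convergence with middlemen}\label{upper}\\}
There is a constant $C_L$, depending only on $L$, with the following property. Assume \emph{a}--\emph{d}, $n\ge16$ and $k\ge L+2$. If all the consumers except $f\ge0$ of them induce a $k$-connected graph, then every stable allocation satisfies
\[
R(x)\le C_L\,(f+1)\left(\frac{\log n}{\log\log n}\right)^{1/(k-L)} .
\]
\end{theorem}

\begin{proof}
Let $M_g=\max_iz^i_g$, and call good $g$ \emph{cornered} if $M_g\ge L+f$. Let $H$ consist of the $f$ exceptional consumers and, for each cornered good $g$, one consumer with $z^i_g=M_g$. Then $|H|\le L+f$. Since $z^i\ge-\1$,
\[
\begin{aligned}
z_g(H)&\ge M_g-(L+f-1)>0&&\text{if $g$ is cornered},\\
z_g(H)&\ge-(L+f)\ge M_g-2(L+f)&&\text{otherwise}.
\end{aligned}
\]
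Thus \eqref{dominate} holds with $\kappa=2(L+f)$.

The graph $G-H$ is obtained from a $k$-connected graph by deleting at most $L$ vertices, so it is connected. If every good were cornered, we would have $z(N\setminus H)=-z(H)\ll0$, and $N\setminus H$ would block by \eqref{block}. Hence at most $L-1$ goods are cornered, and $G-H$ is $r$-connected with $r=k-L+1\ge3$. Proposition \ref{reduction} gives the result.
\end{proof}

\section{The middleman imperfection}\label{sec:middleman}

We now show that both the threshold and the rate in Theorem \ref{upper} are optimal. The two lower bounds come from one construction, which turns a weighted graph into an economy.

\begin{definition}{\textbf{Rigid network}\\}
An \textbf{$r$-rigid network} is an $r$-connected graph $F$ on a set $V$, with a clique $K$ of $r$ vertices and weights $\alpha:V\to[-1,1]$, such that $\alpha(V)=1/2$ and $\alpha(S)\ge0$ for every connected set $S$ that meets $K$. Its \textbf{mass} is $\beta=\sum_V\alpha(i)^-$.
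\end{definition}

\begin{proposition}{\textbf{From rigid networks to economies}\label{gadget}\\}
Consider an $r$-rigid network of mass $\beta$, and let $n\ge2|V|+L$. There is an economy satisfying \emph{a}--\emph{d}, on an $(r+L-1)$-connected graph with $n$ vertices, that has a stable allocation with $R(x)\ge\beta/4$. All its endowments equal $\1$, and all its utility functions are concave and quasi-linear in good $L$.
\end{proposition}

\begin{proof}
Add to $F$ a set $W$ of $n-|V|-(L-1)$ consumers, each linked to the $r$ members of $K$. The graph remains $r$-connected, and $|W|\ge|V|\ge\beta$. Then add $L-1$ middlemen $h_1,\dots,h_{L-1}$, each linked to everybody. The resulting graph $G$ is $(r+L-1)$-connected.

Let $\1'=\1-e_L$, and put
\[
\eta=\frac1{4Ln},\qquad\xi=1-(L-1)\eta>0,\qquad\chi=\frac1{2(L-1)}+|W|\eta\le1 .
\]
Define the strictly positive vectors $\pi^0=\eta\1'+e_L$ and $\pi^g=\pi^0+\xi e_g$ for $1\le g\le L-1$. The net trades and their values are given in Table \ref{tab}.

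\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Consumer & $z^i$ & $\pi^0\cdot z^i$ & $\pi^g\cdot z^i$, $1\le g\le L-1$\\
\hline
$i\in V$ & $\alpha(i)(e_L-\1')$ & $\xi\,\alpha(i)$ & $0$\\
\hline
$i\in W$ & $(L-1)\eta\,e_L-\1'$ & $0$ & $-\xi$\\
\hline
$h_j$ & $(|W|+\frac12)e_j-\chi e_L$ & $\frac\eta2-\frac1{2(L-1)}$ & $\frac\eta2-\frac1{2(L-1)}<0$ if $g\ne j$\\
\hline
\end{tabular}
\caption{A stable allocation in which $L-1$ middlemen corner $L-1$ goods.}\label{tab}
\end{table}

We have $z(N)=0$ and $z^i\ge-\1$. Put
\[
w^i=\1,\qquad x^i=\1+z^i,\qquad u^i(y)=\min_{0\le g\le L-1}\pi^g\cdot(y-x^i).
\]
These data satisfy \emph{a}--\emph{d}. The utilities are concave, and they are quasi-linear in good $L$ because $\pi^g_L=1$ for every $g$.

\medskip
\emph{Stability.} If $S$ blocks with bundles $y^i$, then $\pi^g\cdot(y^i-x^i)>0$ for all $g$ and all $i\in S$. Summing over $S$ gives $\pi^g\cdot z(S)<0$ for all $0\le g\le L-1$. This is impossible for a connected $S$:
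\begin{itemize}
\item If $S$ contains a middleman $h_g$, every consumer outside $S$ has $\pi^g\cdot z^i\le0$. Hence $\pi^g\cdot z(S)\ge0$.
\item If $S\subseteq V$, then $\pi^1\cdot z(S)=0$. If $S\subseteq W$, then $\pi^0\cdot z(S)=0$.
\item Otherwise, $S\subseteq V\cup W$ meets both sets, so it meets $K$. Since $K$ is a clique, $S\cap V$ is connected. Hence $\pi^0\cdot z(S)=\xi\,\alpha(S\cap V)\ge0$.
\end{itemize}

\emph{The gap.} Let $p\in P$ and $s=1-p_L$. For $i\in V$ we have $p\cdot z^i=\alpha(i)(1-2s)$, and the positive and the negative weights each have total absolute value at least $\beta$. For $i\in W$ we have $p\cdot z^i\le\frac14-s$. Therefore
\[
\sum_N\varphi^i(p)^-\ge\sum_N(p\cdot z^i)^-\ge\beta\Big(|1-2s|+\big(s-\tfrac14\big)^+\Big)\ge\frac\beta4 .\qedhere
\]
\end{proof}

\begin{proposition}{\textbf{Trade along a cycle}\label{cycle}\\}
For every integer $d\ge1$, there is a $2$-rigid network with $2d+1$ vertices and mass $d/2$.
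\end{proposition}

\begin{proof}
Take the cycle $v_0,\dots,v_{2d}$, with $K=\{v_0,v_{2d}\}$ and $\alpha(v_j)=(-1)^j/2$. A connected set that meets $K$ is the disjoint union of an initial and a final segment of this list, one of which may be empty. Each such segment has non-negative weight.
\end{proof}

For $r\ge3$ we use a hierarchy of intermediaries. Its building block, in which new vertices are attached to every $r$-subset of a given set, appears in \cite{BMNS}. We iterate this block and spread the positive weight evenly over the levels.

\begin{proposition}{\textbf{Trade along a hierarchy}\label{tower}\\}
For all integers $r\ge3$ and $d\ge1$, there is an $r$-rigid network with at most $(rd)^{r(d+1)}$ vertices and mass $\beta=d^{1/(r-1)}/(6r)$.
\end{proposition}

\begin{proof}
Let $m=rd$ and $Q=\binom mr$, and start with a clique $K$ of $r$ vertices. A \emph{cell} is a set of $m$ new vertices, each linked to all the members of a given set of $r$ vertices, called its \emph{base}. There is one cell of level $1$, with base $K$. Each cell of level $\ell\le d$ has $Q$ children of level $\ell+1$, whose bases are its $r$-subsets. Level $\ell$ thus has $Q^{\ell-1}$ cells.

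The graph is obtained from a clique of $r+1$ vertices by repeatedly adding a vertex with $r$ earlier neighbors, so it is $r$-connected. Its number of vertices is at most $r+m(d+1)m^{rd}\le m^{r(d+1)}$.

Define $\omega$ by spreading a total weight $1/d$ evenly over each of the levels $1,\dots,d$, and a total weight $-1$ evenly over level $d+1$. Put $\omega=0$ on $K$. We claim that every connected set $S$ that meets $K$ satisfies
\begin{equation}\label{omega}
\omega(S)\ge-3d^{-1/(r-1)} .
\end{equation}

Call a cell \emph{reached} if $S$ meets its base. Every path from $K$ to a cell meets the base of that cell. Hence an unreached cell is disjoint from $S$, and its children are unreached. Let $\rho_\ell$ be the proportion of reached cells at level $\ell$. For a reached cell, let $\theta$ be the proportion of its vertices outside $S$, and let $\vartheta$ be the proportion of its children that are unreached. With $y=(\theta-r/m)^+$, we have $\vartheta=\binom{\theta m}r\big/\binom mr\ge y^r$. For a cell of level $\ell\le d$, it follows that
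\begin{equation}\label{cell}
\theta-\ell\vartheta\le\frac rm+y-\ell y^r\le\frac1d+\ell^{-1/(r-1)},
\end{equation}
because $y-\ell y^r\le0$ when $y\ge\ell^{-1/(r-1)}$.

Write $\langle\cdot\rangle_\ell$ for the sum over the reached cells of level $\ell$, divided by $Q^{\ell-1}$. Then $\rho_\ell-\rho_{\ell+1}=\langle\vartheta\rangle_\ell$, and so $\sum_{\ell=1}^d(\rho_\ell-\rho_{d+1})=\sum_{\ell=1}^d\ell\langle\vartheta\rangle_\ell$. The set $S$ contains a proportion $\rho_\ell-\langle\theta\rangle_\ell$ of level $\ell\le d$, and a proportion at most $\rho_{d+1}$ of level $d+1$. By \eqref{cell},
\[
\omega(S)\ge\frac1d\sum_{\ell=1}^d\big(\rho_\ell-\langle\theta\rangle_\ell-\rho_{d+1}\big)
=-\frac1d\sum_{\ell=1}^d\langle\theta-\ell\vartheta\rangle_\ell
\ge-\frac1d-\frac1d\sum_{\ell=1}^d\ell^{-1/(r-1)} .
\]
Since $r\ge3$, the last sum is at most $2d^{1-1/(r-1)}$. This proves \eqref{omega}.

Finally, put $\alpha=1/(2r)$ on $K$ and $\alpha=\beta\omega$ elsewhere. Then $|\alpha|\le1$, because $\beta\le m$. Also $\alpha(V)=1/2$, and the mass is $\beta$. A connected set that meets $K$ has $\alpha(S)\ge\frac1{2r}-3\beta d^{-1/(r-1)}=0$.
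\end{proof}

Recall that $\mathcal R(n,k,L)$ is the supremum of $R(x)$ over the stable allocations of all economies satisfying \emph{a}--\emph{d}, with $L$ goods, on $k$-connected graphs with $n$ vertices.

\begin{theorem}{\textbf{The connectivity threshold}\label{threshold}\\}
Fix $L\ge2$ and $k\ge1$. For all sufficiently large $n$:
\begin{enumerate}
\item If $k\le L+1$, then $\ n/40\le\mathcal R(n,k,L)\le n$.
\item If $k\ge L+2$, then
\[
\frac1{120\,(k-L+1)}\left(\frac{\log n}{\log\log n}\right)^{1/(k-L)}
\le\mathcal R(n,k,L)\le
C_L\left(\frac{\log n}{\log\log n}\right)^{1/(k-L)} .
\]
\end{enumerate}
In particular, $\mathcal R(n,k,L)/n\to0$ if and only if $k\ge L+2$.
\end{theorem}

\begin{proof}
The upper bounds follow from $R(x)\le n$ and from Theorem \ref{upper}.
\begin{enumerate}
\item Apply Propositions \ref{cycle} and \ref{gadget} with $d=\lfloor(n-L-2)/4\rfloor$. The graph is $(L+1)$-connected, and $R(x)\ge d/8\ge n/40$ for large $n$.
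\item Let $r=k-L+1$ and $d=\lfloor\lambda_n/(4r)\rfloor$. For large $n$ we have $d\ge\max\{1,\lambda_n/(8r)\}$, and
\[
r(d+1)\log(rd)\le\tfrac12\lambda_n\log\lambda_n\le\tfrac12\log n .
\]
The network of Proposition \ref{tower} then has at most $\sqrt n$ vertices. Proposition \ref{gadget} gives an economy on a $k$-connected graph with $R(x)\ge d^{1/(r-1)}/(24r)$. Since $(8r)^{1/(r-1)}\le5$, this is at least $\lambda_n^{1/(r-1)}/(120r)$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}{\textbf{Comparison with the complete market}\\}
No fixed connectivity gives a bound independent of $n$, as Anderson's theorem does on the complete graph. By Theorem \ref{upper}, such a bound returns as soon as $k\ge L+\max\{2,\log\log n\}$, since $\lambda_n^{1/(k-L)}\le e$ in that range.
\end{remark}

\begin{remark}{\textbf{Money}\\}
The economies of Proposition \ref{gadget} are quasi-linear in good $L$ and have equal endowments. Theorem \ref{threshold} therefore remains true if one requires transferable utility and equal endowments.
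\end{remark}

\section{Exchange with finitely many types}\label{sec:types}

The preferences in Proposition \ref{gadget} have kinks, and their marginal rates of substitution grow with $n$. Anderson's theorem covers such preferences, but the replica economies of Debreu and Scarf exclude a dependence on $n$. We now fix a finite set $\mathcal T$ of types $(u,w)$, which may be placed on the network in any numbers and positions. The types satisfy \emph{a}--\emph{d} and:
\begin{enumerate}
\item[\emph{e}] \textbf{Boundary condition:} $u(y)<u(w)$ whenever some coordinate of $y$ is zero.
\end{enumerate}
A type is \emph{smooth} if $u$ is twice continuously differentiable on $\R^L_{++}$, with a strictly positive gradient.

\begin{theorem}{\textbf{Thresholds for fixed types}\label{types}\\}
Let $\mathcal T$ be a finite set of types satisfying \emph{a}--\emph{e}. There is a constant $C_{\mathcal T}$ such that, for every stable allocation of an economy with $n\ge16$ consumers of these types:
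\begin{enumerate}
\item If $G$ is $k$-connected with $k\ge3$, then $R(x)\le C_{\mathcal T}\,\lambda_n^{1/(k-1)}$.
\item If $G$ is $2$-connected and the types are smooth, then $R(x)\le C_{\mathcal T}$.
\end{enumerate}
Neither connectivity requirement can be lowered. For every $L\ge2$, there are four types satisfying \emph{a}--\emph{e} that yield gaps of order $n$ on arbitrarily long cycles, and two smooth types satisfying \emph{a}--\emph{e} that yield gaps of order $n$ on arbitrarily large stars.
\end{theorem}

\begin{proof}
\emph{No good is cornered.} Let $G$ be $2$-connected. Call consumer $j$ \emph{ordinary} if $\|x^j\|_1\le2L$. By \emph{d}, at least $n/2$ consumers are ordinary. By individual rationality, their bundles lie in the compact set
\[
\mathcal K=\bigcup_{(u,w)\in\mathcal T}\{y\ge0\mid\|y\|_1\le2L,\ u(y)\ge u(w)\},
\]
which is contained in $\R^L_{++}$ by \emph{e}. By \emph{a}, \emph{b} and compactness, there is an integer $M\ge L$ such that, for every type, every $y\in\mathcal K$ and every good $g$, the bundle $y+e_g-\frac2M\1$ is non-negative and at least as good as $y$.

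Suppose that $n\ge2M+2$ and $z^i_g\ge M$. Add $e_g-\frac2M\1$ to the net trades of $M$ ordinary consumers other than $i$. The net trades of the connected coalition $N\setminus\{i\}$ then sum to $-z^i+Me_g-2\cdot\1\ll0$, so it blocks by \eqref{block}. If $n<2M+2$, we simply have $z^i_g\le n$. In all cases,
\begin{equation}\label{bounded}
-\1\le z^i\le(2M+2)\1\qquad(i\in N).
\end{equation}

\emph{Part 1.} Apply Proposition \ref{reduction} with $H=\emptyset$, $\kappa=2M+2$ and $r=k$.

\medskip
\emph{Part 2.} This is the classical argument that a small trader contributes no surplus to a smooth economy; compare Debreu \cite{Debreu75} and Ostroy \cite{Ostroy}. Since $R(x)\le n$, we may assume that $n$ exceeds a constant depending on $\mathcal T$.

The allocation is interior and Pareto optimal, so all the gradients $\nabla u^j(x^j)$ are proportional to a single $p\in P$. By \emph{c}, $\varphi^j(p)=p\cdot z^j$ for all $j$. Suppose that $p\cdot z^i>0$, and let $n'\ge n/3$ be the number of ordinary consumers other than $i$. For each of them, \eqref{bounded} and Taylor's formula on a compact neighborhood of $\mathcal K$ give
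\[
u^j\Big(x^j+\frac{z^i}{n'}\Big)-u^j(x^j)\ge c\,\frac{p\cdot z^i}{n'}-\frac{c'}{n'^2},
\]
where $c,c'>0$ depend only on $\mathcal T$. If the right-hand side were positive, these consumers could also give up a small multiple of $\1$, and $N\setminus\{i\}$ would block by \eqref{block}. Hence $p\cdot z^i\le3c'/(cn)$ for every $i$, and
\[
R(x)\le\sum_N(p\cdot z^i)^-=\sum_N(p\cdot z^i)^+\le\frac{3c'}c .
\]

\emph{Cycles.} Let $\psi(t)=1-\exp(-bt)$, with $b$ so large that $(L+1)\psi(0.3)>L$. Give every consumer the utility function
\[
u(y)=\min\{2\psi(y_1)+\psi(y_2),\ \psi(y_1)+2\psi(y_2)\}+\sum_{g\ge3}\psi(y_g)
\]
and the bundle $x^i=\frac12\1$. Around a cycle whose length $n$ is a multiple of $4$, let the first two coordinates of $10z^i$ run periodically through
\[
(-1,2),\quad(-2,1),\quad(2,-1),\quad(1,-2),
\]
the other coordinates being zero. Put $w^i=x^i-z^i$. Then $u(w^i)>L$, while $u<L$ on the boundary of $\R^L_+$. The four types thus satisfy \emph{a}--\emph{e}.

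Both $\1+e_1$ and $\1+e_2$ are positive multiples of supergradients of $u$ at $\frac12\1$. For a blocking coalition $S$, the vector $z(S)$ must therefore have negative value at both. For an arc $S$, the first two coordinates of $10z(S)$ are $(0,0)$, $\pm(-1,2)$, $\pm(-2,1)$ or $\pm(-3,3)$. None of these has a negative product with both $(2,1)$ and $(1,2)$. Hence $x$ is stable.

Its gap is $n/4$ times the gap obtained for $n=4$. If the latter were zero, \eqref{anderson} would give a price with $p\cdot z^i=\varphi^i(p)=0$ for all $i$, and so $p_1=p_2=0$. A consumer could then take one more unit of good $1$ and give up a little of every other good without loss of utility. This contradicts $\varphi^i(p)=0$.

\medskip
\emph{Stars.} Take $u(y)=\sum_g\psi(y_g)$, with the two endowments $\frac12\1\pm\frac1{10}(e_1-e_2)$. These types are smooth and satisfy \emph{a}--\emph{e}. Place $(n-1)/2$ consumers of each type on the leaves of a star, and either type at its center. Let $x$ maximize the utility of the center among the feasible allocations with $u(x^i)\ge u(w^i)$ for every leaf $i$. These constraints bind, by \emph{a} and \emph{b}.

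A single leaf cannot block. Every other connected coalition contains the center, and its blocking would contradict the choice of $x$, since the excluded leaves can keep their endowments. Thus $x$ is stable. For a leaf, $\varphi^i$ does not depend on $n$, and $\varphi^i(p)<0$ unless $p$ is proportional to $\nabla u(w^i)$. The two gradients are not proportional. The sum of the two functions $\varphi^i(p)^-$ is therefore positive and lower semicontinuous on $P$. It has a positive minimum $c$, and $R(x)\ge c(n-1)/2$.
\end{proof}

\section{Conclusion}

We have measured how far bilateral exchange can remain from competitive equilibrium when connected groups of consumers can renegotiate and goods can be resold freely. With bounded endowments and continuous, strictly monotone and convex preferences, the findings are the following.

\begin{itemize}
\item \textbf{The connectivity needed for competition depends on the number of goods.} With $L+2$ independent routes between any two consumers, the gap per consumer vanishes uniformly. With $L+1$ routes it need not vanish, even under equal endowments and transferable utility.

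\item \textbf{Above the threshold, the middleman imperfection is small but unbounded.} For fixed $k\ge L+2$, its worst-case total size has the exact order $(\log n/\log\log n)^{1/(k-L)}$, and is attained by hierarchies of intermediaries.

\item \textbf{Regular preferences can replace routes.} For a fixed finite set of types with the boundary condition, three routes suffice, and two suffice if the types are smooth. Both numbers are optimal.
\end{itemize}

Three questions are left open. We do not know whether Theorem \ref{upper} holds without convexity, as Anderson's theorem does. We do not know whether the logarithmic factor is needed in the first part of Theorem \ref{types}. Finally, stability is a cooperative notion, and it remains to be seen whether a non-cooperative bargaining process has the same thresholds.

\appendix
\section{Appendix}

\subsection{Spanning trees with many leaves}

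The following is a weak form of classical results; see Kleitman and West \cite{KW}. We include a proof because our graphs may also have vertices of degree $2$.

\begin{proposition}\label{leaves}
A connected simple graph with $h\ge1$ vertices of degree at least $3$ has a spanning tree with at least $h/10$ leaves.
\end{proposition}

\begin{proof}
Take a spanning tree with the largest possible number $\ell$ of leaves. Call a vertex \emph{special} if its degree in the tree is not $2$. There are fewer than $2\ell$ special vertices, and they divide the tree into fewer than $2\ell$ paths. Hence at most $2\ell+4\cdot2\ell=10\ell$ vertices are within tree distance $2$ of a special vertex.

Suppose that some other vertex $v$ has degree at least $3$ in the graph. Then some edge $vv'$ is not in the tree. Let $v,v_1,v_2,\dots$ be the tree path from $v$ to $v'$, and replace the edge $v_1v_2$ by $vv'$. The vertex $v_1$ becomes a leaf. If $v'=v_2$, no leaf is lost. Otherwise $v_2$ also becomes a leaf, and only $v'$ can cease to be one. In both cases the number of leaves increases, a contradiction. Thus $h\le10\ell$.
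\end{proof}

\subsection{Auerbach bases}

Auerbach's lemma \cite[Proposition 1.c.3]{LT} states that every normed space of finite dimension $d$ has a basis $f_1,\dots,f_d$ of unit vectors such that $\max_s|c_s|\le\|\sum_sc_sf_s\|$ for all $c\in\R^d$.

\begin{proposition}\label{auerbach}
For every family $(a^i)_{i\in N}$ in $\R^L$, there are vectors $\hat a^i\in\R^L$ with $\sum_N\|\hat a^i\|_1\le L$ and the following property. For every $p\in\R^L$, there is $c\in\R^L$ such that $\|c\|_\infty\le\sum_N|p\cdot a^i|$ and $p\cdot a^i=c\cdot\hat a^i$ for all $i$.
\end{proposition}

\begin{proof}
The functions $i\mapsto p\cdot a^i$, for $p\in\R^L$, form a subspace of $\ell_1(N)$ of dimension $d\le L$. Take an Auerbach basis $f_1,\dots,f_d$ of this subspace, and put $\hat a^i=(f_1(i),\dots,f_d(i),0,\dots,0)$. For a given $p$, let $c$ consist of the coordinates of $i\mapsto p\cdot a^i$ in this basis, completed by zeros.
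\end{proof}

\end{document}
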